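\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rd}{R^{*}_{\mathrm{dec}}}
\newcommand{\Rc}{R^{*}_{\mathrm{cen}}}
\newcommand{\Bd}{B_{\mathrm{dec}}}
\newcommand{\Bc}{B_{\mathrm{cen}}}

\begin{document}
\title{Product-Code Delivery for Overlapping Requests in Shared Cache Networks: Optimal or Within 2.5\% for Decentralized Uncoded Prefetching and Every Request Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $N$ files and serves $M$ groups of users, each sharing a cache of size $C$. The groups request at most $D_1\geq\cdots\geq D_M$ files, and their requests may overlap arbitrarily. We propose a delivery scheme whose broadcast lies in the dual of a product code. For decentralized uncoded prefetching and every request profile, it attains the optimal worst rate $\sum_{i\leq\nu}D_i(1-C/N)^i$ whenever $N=D_1+\cdots+D_\nu$ for some $\nu$. For every other $N$ we determine the optimal worst rate within $2.5\%$. In particular, if each group requests $L$ files and $L$ divides $N$, the optimal decentralized rate is exactly $L$ times that of a single-request network with $N/L$ files and cache size $C/L$. This rate is within a factor of $2.00884$ of the optimum over all schemes, including those with coded prefetching. For centralized uncoded prefetching and $N=D_1+\cdots+D_\nu$, our scheme is optimal when $C\leq N/M$ and within a factor of $1+10/M$ for all $C$. Finally, for $L$ requests per group, $N>2L$ not divisible by $L$, and $M\geq\binom NL$, we prove that uncoded prefetching cannot attain the usual acyclic lower bound at small cache sizes.
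\end{abstract}

\section{Introduction}
In coded caching \cite{MN14,MN15}, caches are filled before the requests are known, and one broadcast then serves all the users. For one request per cache, Yu, Maddah-Ali and Avestimehr \cite{YMA18} found the optimal rate under uncoded prefetching, both centralized and decentralized, by removing the transmissions that become redundant when a file is requested repeatedly. The converse rests on the acyclic bound of index coding, see also \cite{WTP20}. Coded prefetching can do better for small caches \cite{TC18,GV18}, but by no more than a factor of $2.00884$ \cite{YMA19}.

A cache at a small-cell base station serves several users and therefore makes several requests. When the library is large enough for all requests to be distinct, the optimal worst rate under uncoded prefetching is known for every profile of request numbers. It was found by Parrinello, \"Unsal and Elia \cite{PUE20} in the centralized setting and by Peter and Rajan \cite{PR21} in the decentralized setting. Much less is known when there are more requests than files, so that the requested sets must overlap. For $L$ requests per cache, repeating a single-request scheme or multicasting the whole library is order optimal, within a factor of $18$ by \cite{Ji14} and $11$ by \cite{ST17}. A recent demand-private scheme is within a factor of $6$ \cite{Lu26}. Optimal delivery for a fixed symmetric prefetching is known in certain cases \cite{WU17}, including at most four caches with $L=2$ and $C=N/M$ \cite{WTJC20}. The schemes of \cite{Karat19,PR21} serve one request per cache in each round and apply the idea of \cite{YMA18} inside each round.

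Xu, Gong and Wang \cite{XGW18} exploit overlapping requests directly. They use the prefetching of \cite{GV18} for $C\leq N/M$, and give a delivery scheme for arbitrary request sets. At the uncoded point $C=N/M$, with $L\geq2$ requests per cache and $ML>N$, their worst rate is $N-(2N-L)/M$. Their work raises the question of how much of the overlap can be turned into a saving.

There is a natural target. If $L$ divides $N$, the files can be bundled into $N/L$ blocks, and every cache might request one block. So $L$ times the single-request rate with $N/L$ files is a lower bound. General request sets, however, do not respect any bundling. If every $L$-subset of the library is requested by some cache, then each round of a round-based scheme involves at least $N-L+1$ different files, since otherwise some cache would be left out of that round. Such a demand looks much harder than the bundled one.

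In this paper we show that, for decentralized uncoded prefetching, it is not harder. Our results are as follows.
\begin{itemize}
\item For decentralized uncoded prefetching and every profile $D_1\geq\cdots\geq D_M$, we find the optimal worst rate exactly when $N$ is a partial sum $D_1+\cdots+D_\nu$ or $N\leq D_1+D_2$, and within $2.5\%$ for all $N$ (Theorem \ref{thm:dec}).
\item For centralized uncoded prefetching, every profile and $N$ a partial sum, we find the optimal worst rate exactly for $C\leq N/M$, and within a factor of $1+10/M$ for all $C$. Other values of $N$ cost a further factor of at most $17/16$ (Theorem \ref{thm:cen}). For $L$ requests per cache, $L\mid N$ and $N\leq ML$, the saving $(2N-L)/M$ of \cite{XGW18} is replaced by the optimal saving $N(N+L)/(2LM)$.
\item For $L$ requests per cache and $L\mid N$, our decentralized rate is within a factor of $2.00884$ of the optimum over arbitrary coded prefetching (Corollary \ref{cor:uniform}).
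\item The condition on $N$ is not an artifact of the scheme. For $L$ requests per cache and $M\geq\binom NL$, the acyclic bound is the optimal decentralized rate at all cache sizes if and only if $L\mid N$ or $N\leq2L$ (Theorem \ref{thm:gap}).
\end{itemize}
The lower bounds in Theorems \ref{thm:dec} and \ref{thm:cen} are the standard ones. The new parts are the delivery scheme and the converse in Theorem \ref{thm:gap}. We do not determine the exact centralized rate at all cache sizes.

The scheme indexes coded symbols by words over the alphabet of all individual requests, instead of by subsets of caches. The broadcast is confined to the dual of a product code, whose dimension depends on the number of requested files but not on how the requests overlap. Giving each request its own letter resembles the virtual users of \cite{Lu26}, although our letters have no caches of their own. The choice of generic coefficients is the usual one in network coding \cite{KM03}.

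Section \ref{sec:model} describes the network and the prefetching, and Section \ref{sec:scheme} presents the delivery scheme. Section \ref{sec:analyses} proves its correctness and analyzes its rate. Section \ref{sec:num} gives numerical comparisons, and Section \ref{sec:concl} concludes.

\section{Background}\label{sec:model}
\subsection{System Description}
The network is specified as follows.
\begin{itemize}
\item The server has independent files $S_1,\ldots,S_N$, each consisting of $F$ uniform bits. It is connected to $M$ user-groups, indexed by $\cM=\{1,\ldots,M\}$, through an error-free broadcast link.
\item Each group has a cache of $CF$ bits, $0\leq C\leq N$. We write $p=C/N$, $q=1-p$ and $t=Mp$, and we identify a group with its cache.
\item The \emph{profile} is a list of integers $N\geq D_1\geq\cdots\geq D_M\geq1$, and $D_{M+1}=0$. A \emph{demand} is a list of sets of files $\cD_1,\ldots,\cD_M$ such that $|\cD_m|\leq D_m$ for all $m$ after some renumbering of the caches. As in \cite{PUE20}, neither the demand nor the renumbering is known during prefetching.
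\end{itemize}
Group $m$ must recover the files in $\cD_m$ from its cache and the broadcast, with error probability tending to zero as $F\to\infty$. The \emph{rate} is the length of the broadcast divided by $F$, and the \emph{worst rate} is its maximum over all demands.

Prefetching is \emph{uncoded} if each cache stores a subset of the bits of the library. In the \emph{centralized} setting these subsets are arbitrary. In the \emph{decentralized} setting they are drawn independently from a common distribution of our choice and are known to everyone at delivery time. The rate of a demand is then averaged over this drawing. We denote the optimal worst rates, as $F\to\infty$, by $\Rc$ and $\Rd$.

At most $\bar N=\min\{N,D_1+\cdots+D_M\}$ files can be requested. Write
\begin{equation}\label{eq:nu}
\bar N=D_1+\cdots+D_\nu+b,
\end{equation}
with $\nu\in\cM$ as large as possible subject to $b\geq0$. Thus $b=0$ or $0<b<D_{\nu+1}$. Put $E_i=D_i$ for $i\leq\nu$, $E_{\nu+1}=b$, and $E_i=0$ for larger $i$. For a function $h$ on the integers, $\bar h$ denotes its piecewise linear interpolation. The two \emph{acyclic bounds} are
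\begin{equation}\label{eq:bounds}
\Bd=\sum_{i=1}^{M}E_i\,q^i,\qquad
\Bc=\sum_{i=1}^{M}E_i\,\bar\phi_i(t),\qquad
\text{where }\phi_i(j)=\binom{M-j}{i}\Big/\binom Mi .
\end{equation}
Each $\phi_i$ is convex and nonincreasing on $\{0,\ldots,M\}$.

\subsection{Prefetching Schemes}
In a \emph{symmetric} prefetching, each file is split into fragments $S_{n,\cT}$, $\cT\subseteq\cM$. The fragment $S_{n,\cT}$ is stored exactly at the caches in $\cT$ and has size $w_{|\cT|}F$. Rounding errors and random fluctuations affect $o(F)$ bits, which are sent uncoded and ignored below. Let $J$ be the number of caches storing a uniformly chosen bit, so that $\Pr[J=j]=\binom Mjw_j$. The caches are exactly filled when $\E J=t$. The fraction of a file stored at none of $i$ given caches is
\[
u_i=\E\,\phi_i(J).
\]
The \emph{batch} prefetching of \cite{MN14} is the case of constant $J$.

We use a particular family of symmetric prefetchings. Draw $r$ caches independently and uniformly. Let $\pi^{(r)}_s$ be the probability that the set of drawn caches equals a given set of size $s$. For a distribution $\rho=(\rho_r)_{r\geq0}$, put $\pi_s=\sum_r\rho_r\pi_s^{(r)}$. A symmetric prefetching is \emph{generated by} $\rho$ if, for some $\gamma>0$,
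\begin{equation}\label{eq:gen}
w_j=\gamma\,\pi_{j+1},\qquad 0\leq j\leq M-1.
\end{equation}
There is no condition on $w_M$, since that fragment needs no delivery. Define
\begin{equation}\label{eq:g}
g(x)=1-\sum_{r}\rho_r\Big(1-\frac xM\Big)^r,\qquad0\leq x\leq M.
\end{equation}
For an integer $i$, $g(i)$ is the probability that some drawn cache has index at most $i$. By \eqref{eq:gen}, the smallest drawn index equals $k$ with probability $\sum_{\cT\subseteq\{k+1,\ldots,M\}}\pi_{|\cT|+1}=u_k/\gamma$. Hence
\begin{equation}\label{eq:gu}
\gamma\,g(i)=u_1+\cdots+u_i,\qquad i\in\cM.
\end{equation}

\begin{example}\label{ex:poisson}
Let $0<p<1$, and let each cache independently store a uniformly chosen fraction $p$ of each file \cite{MN15}. Then $w_j=p^jq^{M-j}$ and $u_i=q^i$. Take $\rho$ to be Poisson with mean $\lambda M$, where $e^{-\lambda}=q$. The caches are then drawn independently of one another, each with probability $p$, so $\pi_s=p^sq^{M-s}$. Thus this prefetching is generated by $\rho$, with $\gamma=q/p$ and $g(x)=1-q^x$.
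\end{example}

\section{Proposed Delivery Scheme}\label{sec:scheme}
Fix a demand and number the caches so that $|\cD_m|\leq D_m$. We first split the demand into layers, in each of which all caches obey the same bound on their requests. We then deliver each layer by a product code. The last two subsections give variants for two special cases.

\subsection{Splitting the Demand into Layers}\label{sec:layers}
A \emph{layer} is a rational vector $\theta\in[0,1]^N$. It stands for a fraction $\theta_n$ of every fragment of $S_n$, for each $n$. Write $\theta(\cD)=\sum_{n\in\cD}\theta_n$. The layer has \emph{type} $(\ell,x)$ if
\[
\theta(\cD_m)\leq\ell\ \text{ for all }m,\qquad\sum_n\theta_n=\ell x .
\]
Choose $\bar N$ files that include all the requested ones. We split them into layers of types
\begin{equation}\label{eq:types}
(D_j-D_{j+1},\,j),\quad j=1,\ldots,\nu,\qquad\text{and}\qquad\big(D_{\nu+1},\,\nu+b/D_{\nu+1}\big).
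\end{equation}
Layers with $\ell=0$ are empty and are omitted. All the others have $1\leq x\leq M$.

The construction has $\nu$ stages. Before stage $j$, the unassigned part $\theta$ satisfies
\begin{equation}\label{eq:inv}
\theta(\cD_m)\leq\min\{D_j,D_m\}\ \text{ for all }m,\qquad
\sum_n\theta_n=\bar N-\sum_{i<j}(D_i-D_j).
\end{equation}
For $j=1$ this holds for the indicator vector of the chosen files. Let $j\leq\nu$. The total in \eqref{eq:inv} is at least $jD_j$, while $\theta(\cD_1\cup\cdots\cup\cD_j)\leq jD_j$. So there is a rational vector $\psi$ with $0\leq\psi\leq\theta$ that equals $\theta$ on $\cD_1\cup\cdots\cup\cD_j$ and has total $jD_j$. The $j$th layer is $(1-D_{j+1}/D_j)\psi$, and it has the type stated in \eqref{eq:types}.

After this layer is removed, $\theta(\cD_m)\leq D_{j+1}$ for $m\leq j$, and still $\theta(\cD_m)\leq D_m$ for $m>j$. The total has dropped by $j(D_j-D_{j+1})$. Hence \eqref{eq:inv} holds for $j+1$. What remains after stage $\nu$ has total $\nu D_{\nu+1}+b$ and is the last layer.

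\subsection{Product-Code Delivery of One Layer}\label{sec:product}
Consider a layer of type $(\ell,x)$ and a prefetching generated by $\rho$. Bits are grouped into symbols of a field $\mathbb F$ of characteristic two with more than $M$ elements.

\subsubsection{Step 1 (pieces and ports)}
Choose an integer $P\geq1$ such that every $P\theta_n/\ell$ is an integer. Cut the layer into $xP$ \emph{pieces} of size $\ell/P$, each taken from one file and containing its proportional share of every fragment. Each cache wants at most $P$ pieces.

We may assume that each cache wants exactly $P$ pieces and that exactly $xP$ pieces are wanted. Indeed, first enlarge each request to $P$ pieces and discard the unwanted pieces. If fewer than $xP\leq MP$ pieces remain, some piece is wanted by at least two caches. Treat it as two pieces with the same content, one for one of these caches and one for the others, and repeat.

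Give each cache $P$ \emph{ports}, one for each piece that it wants. Let $\cP$ be the set of all $MP$ ports. For a piece $a$, let $\cP_a$ be its set of ports and $\cM(a)$ the set of caches that want it. The sets $\cP_a$ partition $\cP$, and none contains two ports of the same cache.

\subsubsection{Step 2 (words and the code)}
Fix $r\geq1$. A \emph{word} is an element $\omega\in\cP^r$, and $\tau(\omega)\subseteq\cM$ is the set of caches that own one of its letters. Let $V=\mathbb F^{\cP}$, and let $U\subseteq V$ be spanned by the indicator vectors of the sets $\cP_a$. We regard $V^{\otimes r}$ as the space of functions on words, and define
\begin{equation}\label{eq:I}
\cI=\sum_{i=1}^rV^{\otimes(i-1)}\otimes U\otimes V^{\otimes(r-i)}.
\end{equation}
This is the dual of the product code $(U^\perp)^{\otimes r}$. Since $\dim U=xP$,
\begin{equation}\label{eq:dim}
\dim\cI=(MP)^r-(MP-xP)^r=(MP)^r\Big(1-\Big(1-\frac xM\Big)^r\Big).
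\end{equation}

\subsubsection{Step 3 (encoding)}
A \emph{block of order $r$} contains
\begin{equation}\label{eq:sT}
s_\cT=(MP)^r\pi^{(r)}_{|\cT|+1}\big/P
\end{equation}
symbols from fragment $\cT$ of every piece, for each $\cT\neq\cM$. This number is an integer. For any $m\notin\cT$, it counts the words with $\tau(\omega)=\cT\cup\{m\}$ in which the first letter owned by $m$ is a prescribed port.

To each symbol $y$ from fragment $\cT$ of piece $a$ we assign a vector $c_y$ in the subspace
\begin{equation}\label{eq:allowed}
\cI_{a,\cT}=\big\{c\in\cI:\ c(\omega)=0\text{ unless }\tau(\omega)\subseteq\cT\cup\cM(a)\big\}.
\end{equation}
The choice is made in Lemma \ref{lem:correct}. The server forms $X=\sum_yy\,c_y\in\cI$ and transmits its coordinates in a fixed basis of $\cI$.

Finally, by \eqref{eq:gen}, fragment $\cT$ of a piece can be divided into parts of size $(\ell/P)\gamma\rho_r\pi^{(r)}_{|\cT|+1}F$, $r\geq1$. The $r$th parts are delivered in blocks of order $r$. Parts with $r$ above a large threshold are sent uncoded, at a cost that tends to zero as the threshold grows.

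\begin{example}\label{ex:pairs}
Let $N=6$ and $M=15$, and let the caches request the $15$ different pairs of files. There is one layer, of type $(2,3)$, and we may take $P=2$. For $r=2$ there are $900$ words, and $\dim\cI=900-24^2=324$. A block contains, from each file, two uncached symbols and four symbols stored at each single cache. A cache therefore lacks $2(2+14\cdot4)=116$ requested symbols. It appears in exactly $900-28^2=116$ words.
\end{example}

\subsection{Batch Prefetching with $C=N/M$}\label{sec:trim}
Let $M\geq2$ and $r=2$. Then $s_\emptyset=P$, $s_{\{m\}}=2P$, and all other $s_\cT$ vanish. Apart from the uncached symbols, this is the batch prefetching with $J=1$. To serve that prefetching, the server sets the uncached symbols to zero and transmits only the class of $X$ in $\cI/\cI_0$. Here $\cI_0$ is the span of the vectors $c_y$ of the uncached symbols. In Example \ref{ex:pairs}, this leaves $312$ transmitted symbols for files of $60$ symbols.

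\subsection{The Case $\bar N\leq D_1+D_2$}\label{sec:two}
In this case we use a different delivery, without layers. It applies to any symmetric prefetching with $M\geq2$, separately for each value $j<M$ of $|\cT|$. It combines the messages of \cite{MN14}, written with signs as in \cite{WSJTC21}, with the MDS-coded interference elimination idea of \cite{TC18}. Here $\mathbb F$ is also taken to have at least $N$ elements.

Let $\varepsilon_1,\ldots,\varepsilon_M$ be the standard basis of $\mathbb F^M$. Take one symbol from each fragment $S_{n,\cT}$ with $|\cT|=j$, and regard these symbols as the coordinates of an element $z_n$ of the exterior power $\bigwedge^j\mathbb F^M$. Cache $m$ knows $\iota_mz_n$, where $\iota_m$ is contraction with the $m$th coordinate functional. Recall that $\iota_m(v\wedge z)=v_mz-v\wedge\iota_mz$ for a vector $v$.

For a requested file $n$, put
\[
v^{(n)}=\sum_{m:\,n\in\cD_m}\varepsilon_m,\qquad y_n=v^{(n)}\wedge z_n,\qquad\mathbf 1=\sum_m\varepsilon_m.
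\]
The element $y_n$ lies in a space of dimension $\binom{M-1}{j}$. On this space the map $y\mapsto\mathbf1\wedge y$ has rank at most $\binom{M-2}{j}$. So $y_n$ can be written in coordinates as a pair $(y_n',y_n'')$, of lengths $\binom{M-2}{j}$ and $\binom{M-2}{j-1}$, such that $y'_n$ determines $\mathbf1\wedge y_n$. The server transmits every $y_n'$, together with $D_1$ linear combinations of the $y_n''$ given by a Vandermonde matrix.

\section{Analyses}\label{sec:Analyses}\label{sec:analyses}
We first verify decodability, then compute the rate, and finally compare it with lower bounds.

\subsection{Correctness}
\begin{lemma}\label{lem:correct}
The vectors $c_y\in\cI_{a,\cT}$ in Section \ref{sec:product} can be chosen so that every cache recovers all the symbols of the block that it wants, by linear operations.
\end{lemma}
\begin{IEEEproof}
Fix a cache $m$. It uses the values of $X$ on $\Omega_m=\{\omega:m\in\tau(\omega)\}$. Consider a symbol $y$ from fragment $\cT$ of piece $a$. If $m\in\cT$, the cache knows $y$ and subtracts its contribution. If $m\notin\cT\cup\cM(a)$, then $c_y$ vanishes on $\Omega_m$ by \eqref{eq:allowed}. The remaining symbols are exactly those that $m$ wants and lacks. Let $A_m$ be the matrix whose columns are their vectors $c_y$, restricted to $\Omega_m$. It suffices to make every $A_m$ invertible.

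For $\omega\in\Omega_m$, let $i(\omega)$ be the first position that holds a port of $m$. Let $a(\omega)$ be the piece of that port, and let $\cT(\omega)=\tau(\omega)\setminus\{m\}$. By the interpretation of \eqref{eq:sT}, exactly $s_\cT$ words give any pair $(a,\cT)$ with $m\in\cM(a)\setminus\cT$. So $A_m$ is square, and we can label its columns by the words of $\Omega_m$, with $\omega$ labeling a symbol from fragment $\cT(\omega)$ of piece $a(\omega)$.

We exhibit one choice for which $A_m$ is invertible. Let $c_\omega$ be the indicator function of the set of words obtained from $\omega$ by replacing the letter in position $i(\omega)$ with an arbitrary port in $\cP_{a(\omega)}$. Then $c_\omega\in\cI$ by \eqref{eq:I}. All these words use only caches in $\cT(\omega)\cup\cM(a(\omega))$, so $c_\omega\in\cI_{a(\omega),\cT(\omega)}$. One of these words is $\omega$. In each of the others, position $i(\omega)$ holds a port of another cache. Such a word $\omega'$ either lies outside $\Omega_m$ or has $i(\omega')>i(\omega)$. When $\Omega_m$ is ordered by $i(\cdot)$, the matrix $A_m$ is therefore triangular with unit diagonal.

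This choice depends on $m$. To obtain a common one, write every $c_y$ as a combination of a basis of its subspace \eqref{eq:allowed}, with its own indeterminate coefficients. We have shown that each $\det A_m$ is a nonzero polynomial. It has degree at most one in each indeterminate. The product $\prod_m\det A_m$ is thus nonzero and has degree at most $M<|\mathbb F|$ in each indeterminate, so it does not vanish at some point over $\mathbb F$.
\end{IEEEproof}

Now consider Section \ref{sec:trim}. By Lemma \ref{lem:correct}, a symbol $y$ that cache $m$ wants and lacks is recovered with a linear functional of $X$. This functional equals one on $c_y$ and zero on the vectors of all other symbols not stored at $m$. Every uncached symbol is wanted by some cache, so the vectors of the uncached symbols are independent and $\dim\cI_0=xP^2$. The functionals that recover the other symbols vanish on $\cI_0$, so they can be evaluated from $X$ modulo $\cI_0$.

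Finally consider Section \ref{sec:two}. If file $n$ is requested, but not by cache $m$, then $m$ computes
\[
\iota_my_n=-v^{(n)}\wedge\iota_mz_n,\qquad y_n=\iota_m(\mathbf1\wedge y_n)+\mathbf1\wedge\iota_my_n .
\]
At most $D_1$ of the $y''_n$ then remain unknown to it, and the Vandermonde combinations determine them. For $n\in\cD_m$ it obtains $z_n=\iota_my_n+v^{(n)}\wedge\iota_mz_n$.

\subsection{Delivery Rate $R$}
In a layer of type $(\ell,x)$, the number of blocks of order $r$ is $\ell\gamma\rho_rF/((MP)^r\log_2|\mathbb F|)$, by \eqref{eq:sT}. By \eqref{eq:g} and \eqref{eq:dim}, the layer is delivered at rate $\ell\gamma g(x)$. Summing over \eqref{eq:types}, the demand is delivered at rate
\[
R=\gamma\sum_{j=1}^{\nu}(D_j-D_{j+1})\,g(j)+\gamma D_{\nu+1}\,g(\nu+\beta),
\]
where $\beta=b/D_{\nu+1}$ if $b>0$ and $\beta=0$ otherwise. If $g(\nu+\beta)$ is replaced by the interpolated value $\bar g(\nu+\beta)$, then by \eqref{eq:gu} this expression becomes $\sum_iE_iu_i$. When $b=0$ the replacement changes nothing.

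Let $b>0$. By \eqref{eq:g}, $g$ is nondecreasing and concave, $g(0)=0$, and $|g''|$ is nonincreasing. Hence $g(\nu+\beta)-\bar g(\nu+\beta)\leq|g''(\nu)|/8$. Also $\gamma D_{\nu+1}g(\nu)\leq\sum_iE_iu_i$ by \eqref{eq:gu}. Therefore
\begin{equation}\label{eq:interp}
R\leq\Big(1+\frac{|g''(\nu)|}{8g(\nu)}\Big)\sum_iE_iu_i .
\end{equation}
In general,
\[
g(\nu)=\nu g'(\nu)+\int_0^\nu x|g''(x)|\,dx\geq\frac{\nu^2}{2}|g''(\nu)|,
\]
so the factor in \eqref{eq:interp} is at most $1+1/(4\nu^2)$. In Example \ref{ex:poisson} we have $|g''(\nu)|/g(\nu)=\lambda^2/(e^{\lambda\nu}-1)$. Since $e^y-1\geq y^2(1/y+1/2+y/6)\geq\frac54y^2$ for $y>0$, the factor is then at most $1+1/(10\nu^2)$.

The variant in Section \ref{sec:trim} sends $P^2(2Mx-x^2-x)$ symbols for pieces of $2MP$ symbols. It therefore delivers a layer of type $(\ell,x)$ at rate
\begin{equation}\label{eq:t1}
\ell\Big(x-\frac{x(x+1)}{2M}\Big).
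\end{equation}
For an integer $x$ this equals $\ell(u_1+\cdots+u_x)$, because $u_i=1-i/M$ when $J=1$. So for $b=0$ the layers again add up to $\sum_iE_iu_i$.

The variant in Section \ref{sec:two} sends at most
\[
\bar N\binom{M-2}{j}+D_1\binom{M-2}{j-1}=E_1\binom{M-1}{j}+E_2\binom{M-2}{j}
\]
symbols for every $\binom Mj$ symbols of a file. Averaging over $J$ gives the rate $E_1u_1+E_2u_2$. For $M=1$, sending the missing bits gives the rate $E_1u_1$. We summarize these computations.

\begin{lemma}\label{lem:rate}
Every demand can be delivered at a rate arbitrarily close to $\sum_iE_iu_i$ in each of the following cases:
\begin{enumerate}
\item $b=0$, and the prefetching is generated by some $\rho$ or is the batch prefetching with $J=1$;
\item $\bar N\leq D_1+D_2$, and the prefetching is symmetric.
\end{enumerate}
If $b>0$ and the prefetching is generated by some $\rho$, the same holds with an extra factor of $1+1/(4\nu^2)$. For the prefetching of Example \ref{ex:poisson}, the factor $1+1/(10\nu^2)$ suffices.
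\end{lemma}

The prefetching does not depend on the profile. For a particular demand, the lemma may thus be applied with the actual request numbers in place of the $D_m$, and with the number of requested files in place of $\bar N$.

\subsection{Worst Delivery Rate $R^*$}
We recall the acyclic argument of \cite{YMA18,WTP20,PUE20}. Fix an uncoded prefetching, an order $m_1,\ldots,m_M$ of the caches, and disjoint sets of files of sizes $E_1,\ldots,E_M$. Let cache $m_i$ request the $i$th set. Let $Y_i$ consist of the bits of these $E_i$ files that are stored at none of $m_1,\ldots,m_i$. A receiver given all bits outside $\bigcup_iY_i$ knows the content of cache $m_1$, so it can decode $Y_1$. It then knows the content of cache $m_2$ and can decode $Y_2$, and so on. By Fano's inequality, the broadcast has length at least $\sum_i|Y_i|-o(F)$.

Average this bound over all orders of the caches and all choices of the sets. In the centralized setting we obtain $\sum_iE_i\,\E\phi_i(J)$, where $J$ is the number of caches storing a uniformly chosen bit of the library. Since $\E J\leq t$, convexity gives $\Rc\geq\Bc$. In the decentralized setting, let $p_z$ be the probability that a cache stores bit $z$. We obtain the mean over $z$ of $\sum_iE_i(1-p_z)^i$. The mean of $p_z$ is at most $p$, so convexity gives $\Rd\geq\Bd$.

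We now apply Lemma \ref{lem:rate} to Example \ref{ex:poisson}, where $\sum_iE_iu_i=\Bd$. The endpoints $C=0$ and $C=N$ are trivial, and $\nu=1$ implies $\bar N\leq D_1+D_2$. This proves our main result.

\begin{theorem}\label{thm:dec}
Consider decentralized uncoded prefetching with any $N$, $M$, $C$ and any profile, and let $\nu$ and $b$ be as in \eqref{eq:nu}. If $b=0$ or $\bar N\leq D_1+D_2$, then
\[
\Rd=\Bd=\sum_{i=1}^{\nu}D_i\Big(1-\frac CN\Big)^i+b\Big(1-\frac CN\Big)^{\nu+1}.
\]
In all other cases $\nu\geq2$, and
\[
\Bd\leq\Rd\leq\Big(1+\frac1{10\nu^2}\Big)\Bd\leq1.025\,\Bd .
\]
\end{theorem}

In the centralized setting, $\Bc$ equals $\sum_iE_iu_i$ for the symmetric prefetching in which $J$ has mean $t$ and takes only the values $\lfloor t\rfloor$ and $\lceil t\rceil$. Lemma \ref{lem:rate} attains this value when $\bar N\leq D_1+D_2$. It also attains it when $b=0$ and $t\leq1$, by memory sharing between $J=0$ and $J=1$. For general $t$, Appendix \ref{app:cen} constructs a prefetching generated by some $\rho$ with $\E J=t$ and $\sum_iE_iu_i\leq(1+10/M)\Bc$. We obtain the following.

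\begin{theorem}\label{thm:cen}
Consider centralized uncoded prefetching with any $N$, $M$, $C$ and any profile. Then $\Rc=\Bc$ if $\bar N\leq D_1+D_2$, and also if $b=0$ and $C\leq N/M$. In all other cases,
\[
\Bc\leq\Rc\leq\kappa\Big(1+\frac{10}{M}\Big)\Bc,
\]
where $\kappa=1$ if $b=0$, and $\kappa=1+1/(4\nu^2)\leq17/16$ if $b>0$.
\end{theorem}

\subsection{Special Case of Uniform Requests}
Let $D_1=\cdots=D_M=L$, and suppose first that $L\mid N$. Then $b=0$ and $\nu=\min\{N/L,M\}$. Bundle the files into $N/L$ blocks, and consider only demands in which each cache requests one block. Any scheme, with coded prefetching or not, then yields a single-request scheme with $N/L$ files, cache size $C/L$, and $1/L$ times the rate. By \cite[Remark 3 and Section IV-A]{YMA19}, the worst rate of every single-request scheme with these parameters is at least $\frac{1}{2.00884}\sum_{i=1}^{\nu}q^i$. Together with Theorems \ref{thm:dec} and \ref{thm:cen}, this gives the following.

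\begin{corollary}\label{cor:uniform}
Let every cache request at most $L$ files, with $L\mid N$. For $0<C\leq N$,
\[
\Rd=L\,\frac{N-C}{C}\bigg(1-\Big(1-\frac CN\Big)^{\min\{N/L,\,M\}}\bigg).
\]
This is at most $2.00884$ times the optimal worst rate over all schemes with arbitrary coded prefetching. If also $N\leq ML$ and $C\leq N/M$, then
\[
\Rc=N-\frac{N+L}{2L}\,C .
\]
\end{corollary}

Now let $N=\nu L+b\leq ML$ be arbitrary, and put
\[
G=\sum_iiE_i=\sum_{k=0}^{\nu}(N-kL)=\frac{N(N+L)}{2L}+\frac{b(L-b)}{2L}.
\]
Then $\Bc=N-pG$ for $C\leq N/M$, and $\Bd=N-pG+O(p^2)$ as $p\to0$. The demand forms a single layer of type $(L,N/L)$. So \eqref{eq:t1} and memory sharing give
\begin{equation}\label{eq:upper}
\Rc\leq\Bc+p\,\frac{b(L-b)}{2L},\qquad C\leq N/M .
\end{equation}
Appendix \ref{app:gap} shows that an excess of this form cannot be avoided.

\begin{theorem}\label{thm:gap}
Let every cache request at most $L$ files, and let $M\geq\binom NL$. If $N=\nu L+b$ with $\nu\geq2$ and $0<b<L$, then both $\Rc$ and $\Rd$ are at least
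\begin{equation}\label{eq:gap}
N-pG+p\,\frac{b(L-b)}{2L^2}.
\end{equation}
Consequently, for $M\geq\binom NL$ the following are equivalent:
\begin{enumerate}
\item $L\mid N$ or $N\leq2L$;
\item $\Rd=\Bd$ for all $C$;
\item $\Rc=\Bc$ for all $C\leq N/M$.
\end{enumerate}
\end{theorem}
Indeed, 1) implies 2) and 3) by Theorems \ref{thm:dec} and \ref{thm:cen}. If 1) fails, then \eqref{eq:gap} exceeds both acyclic bounds for small $p>0$.

\section{Numerical Results}\label{sec:num}
Table \ref{tab:num} evaluates the closed-form decentralized rates for $N=100$, $L=10$ and $M\geq100$. The first baseline repeats the delivery of \cite{YMA18} $L$ times, at rate $L(q/p)(1-q^N)$. The second multicasts the whole library, at rate $Nq$. The third is the lower convex envelope of these two. At $C=10$ the optimal rate is $35\%$ below either of the first two baselines and $16\%$ below their envelope.

\begin{table}[ht]
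\centering
\caption{Worst rates of decentralized uncoded prefetching for $N=100$, $L=10$, $M\geq100$.}\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Cache size $C$&2&5&10&20&50\\\hline
Repetition of \cite{YMA18}&425.02&188.88&90.00&40.00&10.00\\
Multicast of the library&98.00&95.00&90.00&80.00&50.00\\
Convex envelope&93.95&84.88&69.75&40.00&10.00\\\hline
Proposed (optimal)&89.63&76.24&58.62&35.71&9.99\\\hline
\end{tabular}
\end{table}

For a centralized example, take $N=100$, $L=10$, $M=50$ and $C=2$. The worst rate given in \cite{XGW18} is $96.2$, while the optimum under uncoded prefetching is $89$. For $N=5$, $L=2$, $M\geq10$ and $C\leq5/M$, the acyclic bound is $5-9p$, whereas \eqref{eq:upper} and \eqref{eq:gap} give $5-8.875p\leq\Rc\leq5-8.75p$.

\section{Conclusions}\label{sec:concl}
We have given a delivery scheme for shared caches whose guaranteed rate depends only on the request profile and the number of requested files, however the requests overlap. For decentralized uncoded prefetching and every profile, it determines the optimal worst rate exactly when the number of files is a partial sum of the profile, and within $2.5\%$ otherwise. At these partial sums, it is also optimal for centralized uncoded prefetching with $C\leq N/M$, and optimal within $1+10/M$ for all $C$. Two questions remain open. The first is whether the factor $1+10/M$ can be removed. The second is the exact rate between the partial sums, where Theorem \ref{thm:gap} shows that the acyclic bound is not always the answer. The scheme uses large subpacketization, which we have not tried to reduce.

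\appendices
\section{Choice of the Centralized Prefetching}\label{app:cen}
Let $M\geq2$ and $0<t<M$, the other cases being trivial. We find a prefetching generated by some $\rho$ with $\E J=t$ and $\sum_iE_iu_i\leq(1+10/M)\Bc$.

\emph{Step 1: Reduction to one function.} Let $f(j)=(M-j)/(j+1)$ and $\Phi_k=\phi_1+\cdots+\phi_k$. Since $\phi_i(j)=\binom{M-i}{j}/\binom Mj$, summing binomial coefficients gives
\[
\Phi_k(j)=f(j)\,h_k(j+1)\quad(j<M),\qquad h_k=1-\phi_k,
\]
and $\Phi_k(M)=f(M)=0$. The function $h_k$ is concave and nondecreasing.

Let $J$ have mean $t$. Reweight its distribution in proportion to $f(J)$. Under the new distribution, $J+1$ has mean $(M-t)/\E f(J)$. Jensen's inequality gives
\[
\E\,\Phi_k(J)\leq\E f(J)\cdot\bar h_k\Big(\frac{M-t}{\E f(J)}\Big).
\]
Equality holds when $J$ takes only the values $\lfloor t\rfloor$ and $\lceil t\rceil$, that is, $\bar\Phi_k(t)=\bar f(t)\,\bar h_k((M-t)/\bar f(t))$. Since $f$ is convex, $\E f(J)\geq\bar f(t)$. Hence $\E\Phi_k(J)\leq\bar\Phi_k(t)\,\E f(J)/\bar f(t)$.

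The sequence $(E_i)$ is nonincreasing, so $\sum_iE_i\phi_i$ is a nonnegative combination of the $\Phi_k$. It therefore suffices to achieve
\begin{equation}\label{eq:goal}
\E f(J)\leq(1+10/M)\,\bar f(t).
\end{equation}

\emph{Step 2: The case $t\geq M/10$.} Use the fragment sizes of Example \ref{ex:poisson}. Since $f=\Phi_M$, we have $\E f(J)=\sum_{i=1}^Mq^i\leq(M-t)/t$. Also $\bar f(t)\geq(M-t)/(t+1)$ by convexity. The ratio is at most $1+1/t\leq1+10/M$.

\emph{Step 3: The case $t<M/10$.} Take $\rho$ supported on two consecutive positive integers $r$ and $r+1$, and set $w_M=0$. Let $\sigma$ be the number of distinct caches drawn. By \eqref{eq:gen},
\begin{equation}\label{eq:tilt}
\Pr[J=s-1]=\gamma\,\frac{s}{M+1-s}\,\Pr[\sigma=s],\qquad\text{so that}\qquad\E f(J)=\gamma .
\end{equation}
Let $\sigma_r$ be the number of distinct caches among the first $r$ draws, and $\mu_r=\E\sigma_r$. Let $t_r$ be the value of $\E J$ when $\rho$ is concentrated at $r$. Then $t_1=0$ and $t_2=2M/(2M+1)$. If $t\leq t_2$, a mixture of $r=1$ and $r=2$ has $\E J=t$ and $J\in\{0,1\}$, so that $\E f(J)=\bar f(t)$.

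We may thus assume $t_2<t<M/10$, which forces $M\geq10$. The weight $s/(M+1-s)$ in \eqref{eq:tilt} is increasing, so $t_r+1\geq\mu_r$, and $\mu_r\to M$ as $r\to\infty$. Hence there is an $r\geq2$ with $t_r\leq t\leq t_{r+1}$. By continuity, some mixture of $r$ and $r+1$ has $\E J=t$. From
\[
M(1-e^{-r/M})\leq\mu_r\leq t+1\leq M/5
\]
we get $r\leq M/4$. Consequently $\mu_r\geq r-\binom r2/M\geq7r/8$.

Given $\sigma_{i-1}$, the variable $\sigma_i$ has mean $1+(1-1/M)\sigma_{i-1}$ and variance at most $(i-1)/M$. By the law of total variance, $\operatorname{Var}\sigma_r\leq r(r-1)/(2M)$. Let $k$ be an integer nearest to $\mu_r$. Since $\sigma_r$ is integer valued, $(\mu_r-k)^2\leq\operatorname{Var}\sigma_r$. Since $\sigma\in\{\sigma_r,\sigma_r+1\}$, it follows that
\begin{equation}\label{eq:var}
\E[(\sigma-k)(\sigma-k-1)]\leq2\,\E(\sigma_r-k)^2\leq\frac{2r(r-1)}{M}.
\end{equation}
Moreover, $k(k+1)\geq\mu_r^2-\frac14\geq\frac34r(r-1)$.

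Let $f_k$ be the affine function that agrees with $f$ at $k-1$ and $k$. Then $\bar f\geq f_k$, and
\[
f(s-1)-f_k(s-1)=\frac{(M+1)(s-k)(s-k-1)}{s\,k(k+1)},
\]
which is nonnegative for integers $s\geq1$. We have $\E f(J)-\bar f(t)\leq\E[f(J)-f_k(J)]$. Using \eqref{eq:tilt}, \eqref{eq:var} and $\sigma\leq r+1$, we obtain
\[
1-\frac{\bar f(t)}{\E f(J)}\leq\frac{M+1}{M-r}\cdot\frac{\E[(\sigma-k)(\sigma-k-1)]}{k(k+1)}\leq\frac32\cdot\frac{8}{3M}=\frac4M .
\]
For $M\geq10$ this implies \eqref{eq:goal}.

\section{Proof of the Bound \eqref{eq:gap}}\label{app:gap}
The case $p=0$ is trivial, so let $p>0$. Fix an uncoded prefetching. In the decentralized setting, apply what follows to each realization and average.

Fix a list of $M$ request sets in which every $L$-subset of the files occurs. Assign the list to the caches by a uniformly random permutation, and let $X$ be the broadcast. Independently, put the files in a uniformly random order $S_{(1)},\ldots,S_{(N)}$. Every entropy below is computed for fixed values of these two choices, then averaged over them, and measured in units of $pF$ bits. We omit the $o(1)$ terms from Fano's inequality.

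For any $L$ fixed positions in the order, take the cache assigned to the first occurrence of the corresponding set in the list. This cache is uniform on $\cM$ and independent of the order. So what it stores of any $S_{(i)}$ has entropy at most $1$.

Put $\delta_i=H(S_{(i)}\mid S_{(1)},\ldots,S_{(i-1)},X)$. By symmetry, $S_{(i)}$ may be replaced here by any later file, and hence $\delta_1\geq\cdots\geq\delta_N$. The worst rate is at least $N-p\sum_i\delta_i$. Given $X$ and the first $j$ files, the next $\min\{L,N-j\}$ files are determined by the content of one cache. Therefore
\begin{equation}\label{eq:window}
\delta_{j+1}+\cdots+\delta_{\min\{j+L,N\}}\leq N-j,\qquad0\leq j<N .
\end{equation}
Write $d_i=\delta_{(\nu-2)L+i}$ for $1\leq i\leq2L+b$, and define
\[
s=2L+b-\sum_{i=1}^Ld_i,\qquad s'=L+2b-\sum_{i=L+1}^{2L+b}d_i .
\]
Applying \eqref{eq:window} with $j=0,L,\ldots,\nu L$ gives $s\geq0$, $s'\geq0$ and $\sum_i\delta_i\leq G-s-s'$. It remains to show that $s+s'\geq b(L-b)/(2L^2)$.

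\emph{Step 1: Consequences of \eqref{eq:window}.} By \eqref{eq:window}, the last $L$ of the $d_i$ sum to at most $L$. Hence $d_{L+1}+\cdots+d_{L+b}\geq2b-s'$, and so $d_{L+1}\geq2-s'/b$. Also $d_{b+1}+\cdots+d_{b+L}\leq2L$ by \eqref{eq:window}, so $d_{b+1}+\cdots+d_L\leq2(L-b)+s'$. Using monotonicity, we obtain
\begin{equation}\label{eq:flat}
\sum_{i=b+1}^Ld_i\geq(L-b)\Big(2-\frac{s'}b\Big),\qquad
d_{b+1}-d_{L+1}\leq\sum_{i=b+1}^L(d_i-d_{L+1})\leq\frac{Ls'}{b}.
\end{equation}

\emph{Step 2: An inequality beyond the acyclic bound.} Let $Y$ consist of $X$ and the first $(\nu-2)L$ files. Call the remaining files $S'_1,\ldots,S'_{2L+b}$, and write $S'_{[i]}=(S'_1,\ldots,S'_i)$. Let $Z$ be the content of the cache that requests $S'_{[L]}$, and let $Z_k$ be the part of $Z$ taken from $S'_k$. Since $Z$ and $Y$ determine $S'_{[L]}$,
\[
H(Z\mid S'_{[L]},Y)=H(Z\mid Y)-H(S'_{[L]}\mid Y)\leq s .
\]
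For $k>L$, the part $Z_k$ is a function of $S_k'$, so
\[
H(Z_k\mid S'_{[b]},Y)\leq H(Z_k\mid S'_{[L]},Y)+I(S'_k;S'_{[L]}\mid S'_{[b]},Y)\leq s+d_{b+1}-d_{L+1}.
\]
Each part $Z_k$ with $b<k\leq L$ has entropy at most $1$. The parts with $k\leq b$, and those taken from the files in $Y$, are determined by $S'_{[b]}$ and $Y$. Hence
\begin{equation}\label{eq:new}
\sum_{i=b+1}^Ld_i\leq H(Z\mid S'_{[b]},Y)\leq(L-b)+(L+b)(s+d_{b+1}-d_{L+1}).
\end{equation}
Combining \eqref{eq:flat} and \eqref{eq:new}, and using $b\leq L-1$, we conclude that
\[
L-b\leq(L+b)s+\frac{L-b+L(L+b)}{b}\,s'\leq\frac{2L^2}{b}(s+s').
\]
This proves \eqref{eq:gap}.

\end{document}
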